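# Heterogeneous treatment effects under informative censoring with an external survival curve: sharp bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients leave a trial because of their prognosis, the conditional average treatment effect (CATE) can only be bounded. Existing bounds are either worst-case or need a user-supplied limit on survival after dropout. We determine what can be learned when this input is replaced by an unlinked external survival curve. First, we characterize the entire identified set of CATE functions by means of a priority queue. Second, we show that one element of this set, the *robust CATE*, ranks patients maximin-optimally for every treatment cost and budget. Third, we find its minimax rate. If the robust CATE is $\eta$-smooth in $p$ covariates, then squared error and integrated regret both have minimax order $n^{-\rho}$ up to logarithms, where

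$$\rho=\min\Big\{\frac{\eta}{p},\ \frac{2\eta}{2\eta+p},\ \frac{2\eta+p-1}{3\eta+2p-2}\Big\}.\tag{1}$$

One convex learner attains all three regimes. The oracle regression exponent is attainable if and only if $\eta\ge p/2$ and $2\eta(\eta-1)\le p(p-1)$.

## 1 Introduction

Loss to follow-up can decide which patients appear to benefit from a therapy. Wang et al. [1] bound the CATE under arbitrary informative censoring, using a sensitivity function $\gamma(x,a)$ that limits mean survival after dropout. They estimate the bounds with a quasi-oracle meta-learner. They treat $\gamma$ as known, and leave two problems for future work: learning it from external data, and stronger inference tools.

We address both problems for a common form of external data, a registry of survival times under standard care. The registry cannot be linked to trial participants and lacks their covariates, such as genomic markers. It says how many dropouts can still be alive at each time, but not which ones. Its information therefore couples all subgroups, and pointwise bounds can lose it entirely.

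We make three **contributions:** (1) We derive the sharp identified set of the CATE function (Theorem 1). (2) We show that a single function replaces the pointwise lower bound for all maximin treatment decisions (Theorem 2). (3) We give a learner for this function, matching lower bounds, and finite-sample subgroup certificates (Theorems 3 and 4, Proposition 5). The minimax rate is our main result. It shows that quasi-oracle efficiency is impossible both for rough and for very smooth effects, even in a randomized trial with an infinite registry.

## 2 Related work

**Bounds and their learners:** Worst-case bounds for dependent censoring go back to Peterson [2]. The learners in [1, 3] estimate pointwise CATE bounds. Policy learning under ambiguity commonly assumes that the identified set is a product of intervals [4]. ⇒ *A registry destroys this product structure.*

**Data combination:** Cross and Manski [5] bound a regression from the separate marginals of outcome and covariate; see also [6, 7]. In our setting, this is the case in which every control drops out at time zero. Our selection assumption is the mixture restriction of [8]. Nutz and Wang [9] study transport under a constraint of the form $T\ge C$. ⇒ *These works do not give minimax rates for learning a CATE.*

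**Minimax theory:** For a point-identified CATE, departures from the regression rate are caused by rough nuisance functions, and disappear when the propensity score is known [10, 11]. ⇒ *Both departures in (1) occur with a known propensity score.*

**Borrowed ideas:** Priority rules are known to generate the achievable region of a multiclass queue [12, 13]. Theorem 2 adapts Fujishige's minimum-norm base [14] and is related to maximin effects [15]. We also use the Lovász extension [16], monotone comparative statics [17], and lower bounds by moment matching [18, 19].

**Research gap:** To our knowledge, neither the sharp CATE set under informative censoring with an external curve nor the cost of learning from it was known.

## 3 Problem setup

**Data:** Let $X\in\mathcal X=[0,1]^p$ and $A\in\{0,1\}$. The potential event and dropout times are $T(a)\in[0,1]$ and $C(a)\in[0,\infty]$, and we call the event "death". The trial gives $n$ i.i.d. copies of $(X,A,\tilde T,\Delta)$, where $\tilde T=\min(T,C)$ and $\Delta=1(C\le T)$. An independent registry gives $m\ge n$ i.i.d. event times from a law $H$ on $[0,1]$. The case $m=\infty$ means that $H$ is known.

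**Causal estimand:** The CATE is $\tau(x)=E[T(1)-T(0)\mid X=x]$.

**Assumption 1.**
(i) $(T,C)=(T(A),C(A))$.
(ii) The propensities $\pi_a(x)$ are known and at least $\epsilon\in(0,1/2]$.
(iii) $(T(a),C(a))\perp A\mid X$.
(iv) $P(T(0)\in\cdot)\le\Lambda H$ as measures, for a known $\Lambda\ge1$.

For $\Lambda=1$, part (iv) says that the registry gives the control survival curve. For $\Lambda>1$, the trial population may be any subpopulation with share at least $1/\Lambda$, even one selected on survival. The dependence between $T$ and $C$ is unrestricted.

**Key definitions:** Let $P_0$ be the identified law of $(X,\tilde T,\Delta)$ under control. Put

$$b(x)=E[\tilde T\mid x,A=1]-E[\tilde T\mid x,A=0],\qquad \bar r_a(x)=E[(1-\tilde T)\Delta\mid x,A=a].$$

The conservative bounds of [1] are $b-\bar r_0\le\tau\le b+\bar r_1$. We further define:

- the *dropout measure* $G=P_0((X,\tilde T)\in\cdot\,,\Delta=1)$, with $G_B=G(B\times\cdot)$;
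- the *unexplained deaths* $D=\Lambda H-P_0(\tilde T\in\cdot\,,\Delta=0)$;
- the *survival gap* $q(s)=\Lambda H(s,1]-P_0(\tilde T>s)$ for $s\ge0$, with $q(s)=0$ for $s<0$.

Assumption 1 gives $D\ge0$, $q\ge0$ and $q(1)=0$. The *identified set* $\mathcal I$ consists of the CATEs of all laws that satisfy Assumption 1 and reproduce the observed law. We write $\|\cdot\|$ for the norm of $L_2(P_X)$.

### 3.1 Challenges from unlinked external data

Let $X$ be uniform and independent of all other observed variables. Suppose half of the controls drop out at time 0 and the others have uniform event times. Let $H$ be uniform and $\Lambda=1$. Let treated patients have mean survival $0.6$ and no dropout.

By Theorem 1 below, the sharp lower bound on the average effect in a subgroup of mass $z$ is $-0.15+z/4$. As $z\to0$, this is the conservative bound, so the registry justifies no better pointwise $\gamma$. Yet it proves an overall benefit of $0.1$.

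## 4 Our approach: partial identification through a queue

View dropouts as arrivals to a queue and unexplained deaths as its service capacity. Survival after dropout is then time spent waiting. For a subgroup $B\subset\mathcal X$, define

$$\overline Q(B,t)=\inf_{s\le t}\{q(s)+G_B(s,t]\},\qquad \underline Q(B,t)=\sup_{s\le t}\{G_B(s,t]-D(s,t]\}.$$

These are the masses of dropouts from $B$ that are alive at $t$ when $B$ is served last and first, respectively. Set

$$L(B)=E[b1_B]-\int_0^1\overline Q(B,t)\,dt,\qquad U(B)=E[(b+\bar r_1)1_B]-\int_0^1\underline Q(B,t)\,dt.$$

**Theorem 1 (Sharp identified set).** *Under Assumption 1,*

$$\mathcal I=\{\tau\in L_2(P_X):\ L(B)\le E[\tau1_B]\le U(B)\text{ for all Borel }B\}.$$

*Moreover, for every bounded $g$,*

$$\min_{\tau\in\mathcal I}E[g\tau]=\int_0^\infty\{L(g>u)-U(g<-u)\}\,du.\tag{2}$$

*Proof.* See Appendix A.1.

## 5 Properties of the identified set

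The worst-case dropout mechanism depends on whom we treat. Nevertheless, one mechanism is least favorable for all optimal decisions at once.

**Theorem 2 (Robust CATE).** *There is a unique $\theta\in\mathcal I$ such that*

$$E[\theta1(\theta>u)]=L(\theta>u)\qquad\text{for all }u\in\mathbb R.\tag{3}$$

*Fix any cost $u$ and budget $z$. Among rules $\varphi:\mathcal X\to[0,1]$ with $E\varphi\le z$, the worst-case benefit $\min_{\tau\in\mathcal I}E[\varphi(\tau-u)]$ is maximized as follows: treat in decreasing order of $\theta$, with ties broken at random, until $\theta\le u$ or the budget is spent.*

*Proof.* See Appendix A.2.

We call $\theta$ the *robust CATE*. It is at least the conservative lower bound $b-\bar r_0$, and equals that bound when there is no registry. In Section 3.1, $\theta\equiv0.1$.

Let $\mathrm{val}_u(B)=L(B)-uP_X(B)$ be the guaranteed net benefit of treating $B$. We assess a score $g:\mathcal X\to[-1,1]$ by its regret integrated over costs,

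$$\mathrm{Reg}(g)=\int_{-1}^1\Big\{\max_B\mathrm{val}_u(B)-\mathrm{val}_u(g>u)\Big\}du.$$

By Theorem 2, $\mathrm{Reg}(g)=R(g)-R(\theta)$, where $R(g)=\frac12Eg^2-\int_{-1}^1L(g>u)\,du$. Since $\theta\in\mathcal I$, we have $R(g)\ge\frac12Eg^2-E[\theta(g+1)]$, with equality at $g=\theta$. Hence

$$\mathrm{Reg}(g)\ge\tfrac12\|g-\theta\|^2.\tag{4}$$

## 6 The queue learner: estimating the robust CATE

### 6.1 Overview of the learner

**Stage 1:** Put $W=(1-A)/\pi_0(X)$ and $Y=(A/\pi_1(X)-W)\tilde T$. Estimate $P_0$ by the $W$-weighted empirical measure and $H$ by its empirical measure. Substituting these in the definitions above gives $\hat G$, $\hat q$, and an estimate $\hat Q$ of $\overline Q$. Let $\hat L(B)=P_n[Y1_B]-\int_0^1\hat Q(B,t)\,dt$.

**Stage 2:** For a class $\mathcal G$ of scores, compute

$$\hat\theta\in\arg\min_{g\in\mathcal G}\ \tfrac12P_n(Y-g)^2+\int_{-1}^1\!\int_0^1\hat Q(g>u,t)\,dt\,du.\tag{5}$$

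Up to a constant, the objective is $\hat R(g)=\frac12P_ng^2-\int_{-1}^1\hat L(g>u)\,du$. It is convex in $g$. Indeed, for $s\le s'\le t$,

$$\hat G_B(s,t]+\hat G_{B'}(s',t]\ge\hat G_{B\cap B'}(s,t]+\hat G_{B\cup B'}(s',t].$$

So $\hat Q(\cdot,t)$ is submodular, and its Lovász extension is convex [16].

### 6.2 Theoretical properties

Let $\mathcal G$ be the functions $\mathcal X\to[-1,1]$ whose Hölder norm of order $\eta>0$ is at most $M$. Let $\mathcal P$ be the model in which Assumption 1 holds, $X$ has density at least $\epsilon$, and $\theta\in\mathcal G$. Nothing else is assumed smooth. Constants $c,C$ depend only on $(\eta,p,M,\epsilon,\Lambda)$, and $\rho$ is given by (1).

**Theorem 3 (Upper bound).** *For all $m\ge n\ge2$,*

$$\sup_{\mathcal P}E\,\mathrm{Reg}(\hat\theta)\le C\Big(\frac{\log^2n}{n}\Big)^{\rho}.$$

*Proof.* See Appendix A.3.

**Theorem 4 (Lower bound).** *For every $\Lambda\ge1$ and all large $n$,*

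$$\inf_{\hat g}\sup_{\mathcal P}E\|\hat g-\theta\|^2\ge c\,n^{-\rho}(\log n)^{-\eta-4}.$$

*This holds even if $H$ is known, $X$ is uniform and $\pi_a\equiv1/2$.*

*Proof.* See Appendix A.4.

By (4), the two theorems determine the exponent for both losses. With $\eta^*=(1+\sqrt{2p^2-2p+1})/2$, the regimes are:

| Smoothness | Exponent $\rho$ | Obstacle |
|---|---|---|
| $\eta<p/2$ | $\eta/p$ | The worst case depends on the order of patients at scales finer than the sample. |
| $p/2\le\eta\le\eta^*$ | $2\eta/(2\eta+p)$ | Ordinary regression noise. |
| $\eta>\eta^*$ | $(2\eta+p-1)/(3\eta+2p-2)$ | Noise in event times accumulates over priority levels. |

In ordinary regression, $n^{-\eta/p}$ is the classical suboptimal rate of empirical risk minimization over large classes [20]. Here it is optimal. At the other end, no amount of smoothness gives an exponent above $2/3$.

Subgroups defined by a learned score can still be certified at the parametric rate, with no smoothness assumption.

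**Proposition 5 (Subgroup certificates).** *Under Assumption 1, let $g$ be fixed or trained on independent data. With probability at least $1-\alpha$, simultaneously for all $u$,*

$$|\hat L(g>u)-L(g>u)|\le C\sqrt{\log(2/\alpha)/n}.$$

*Proof.* For $B=\{g>u\}$, the error is at most $|(P_n-P)Y1_B|+\sup|\hat q-q|+\sup_I|(\hat G_B-G_B)(I)|$, where $I$ ranges over intervals. As $u$ varies, these are bounded empirical processes over VC classes of fixed dimension. Their expected suprema are $O(n^{-1/2})$ [21, Theorem 2.14.1]. The bounded-differences inequality finishes the proof. ∎

**Conclusion:** An external survival curve can replace the sensitivity function, at a statistical price given by (1). We assumed known propensities and uncensored registry times. The exact logarithmic factors and adaptation to unknown $\eta$ remain open.

## A Proofs

### A.1 Proof of Theorem 1

**Completions.** A *completion* is a measure $\Pi$ on $\{(x,c,t'):0\le c\le t'\le1\}$ with $(x,c)$-marginal $G$ and $t'$-marginal at most $D$. It assigns death times to control dropouts. Let $Q_\Pi(B,t)=\Pi(x\in B,\ c\le t<t')$, and define $r_\Pi$ by

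$$E[r_\Pi1_B]=\int1_B(x)(t'-c)\,d\Pi=\int_0^1Q_\Pi(B,t)\,dt.$$

Then

$$\mathcal I=\{b+r_1-r_\Pi:\ 0\le r_1\le\bar r_1,\ \Pi\text{ a completion}\}.$$

Every compatible CATE has this form. Conversely, let treated dropouts survive to time 1 with probability $r_1/\bar r_1$ and otherwise die at dropout. Use $\Pi$ for controls, set $C=\infty$ for observed deaths, and draw the arms independently given $X$.

The completions form a convex, weakly compact set. The map $\Pi\mapsto E[fr_\Pi]$ is continuous for continuous $f$, and $0\le r_\Pi\le1$. Hence $\mathcal I$ is convex and weakly compact in $L_2(P_X)$.

**Validity.** For $s\ge0$, the dropouts alive at $s$ have mass at most $D(s,1]-G_{\mathcal X}(s,1]=q(s)$. For $s<0$ there are none. Thus $Q_\Pi\le\overline Q$. A mass of at most $D(s,t]$ dies in $(s,t]$, so $Q_\Pi\ge\underline Q$. Every $\tau\in\mathcal I$ therefore satisfies the stated inequalities.

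**Attainment.** Add a point $\partial$ to $\mathcal X$, with dropout mass $\Lambda-1$ at time 0, and call the enlarged space $\bar{\mathcal X}$. Identify measures in time with their distribution functions. Then $G_{\bar{\mathcal X}}-D=q$, so

$$\underline Q(\bar{\mathcal X},t)=q(t),\qquad \overline Q(B,t)=q(t)-\underline Q(\bar{\mathcal X}\setminus B,t).\tag{6}$$

Let $g$ take finitely many values, and set $g(\partial)=0$. Let $\emptyset=B_0\subset\dots\subset B_k=\bar{\mathcal X}$ be its sublevel sets. Put $V_B(t)=\sup_{s\le t}(D-G_B)(s)$, so that $\underline Q(B,\cdot)=G_B-D+V_B$. The function $V_B$ is right-continuous and vanishes for $t<0$. For $t<t'$,

$$V_B(t')-V_B(t)=\Big(\sup_{t<s\le t'}(D-G_B)(t,s]-\underline Q(B,t)\Big)_+ .$$

This increment decreases as $B$ grows. So $F_j=V_{B_{j-1}}-V_{B_j}$ is the distribution function of a nonnegative measure. Also,

$$G_{B_j\setminus B_{j-1}}(t)-F_j(t)=\underline Q(B_j,t)-\underline Q(B_{j-1},t)\in[0,q(t)].\tag{7}$$

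Since $q(1)=0$, the measure $F_j$ has the same mass as the dropout times of layer $B_j\setminus B_{j-1}$, and it is stochastically later. Quantile coupling gives this layer death times $t'\ge c$ with distribution $F_j$. Its living mass is then (7).

We have $\sum_jF_j=V_\emptyset-V_{\bar{\mathcal X}}=D$, so discarding $\partial$ leaves a completion. By (6) and (7), for every $u\ge0$ it attains $\underline Q$ on $\{g<-u\}$ and $\overline Q$ on $\{g>u\}$. With $r_1=\bar r_11(g<0)$, the layer-cake formula gives (2) for simple $g$.

In particular, $L(B)$ and $U(B)$ are the extremes of $E[\tau1_B]$ over $\mathcal I$. Since $|\tau|\le1$, both are 1-Lipschitz for the distance $P_X(B\triangle B')$. So (2) extends to bounded $g$.

Finally, a function outside $\mathcal I$ is strictly separated from $\mathcal I$ by some simple $g$. By (2) and the layer-cake formula, it violates one of the inequalities. ∎

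### A.2 Proof of Theorem 2

An element $\theta\in\mathcal I$ is the projection of the constant $-2$ onto $\mathcal I$ if and only if $E[(\theta+2)\theta]=\min_{\tau\in\mathcal I}E[(\theta+2)\tau]$. By (2), this says

$$\int_{-2}^\infty\{E[\theta1(\theta>u)]-L(\theta>u)\}\,du=0.$$

The integrand is nonnegative, right-continuous, and constant for $u<-1$. So the condition is equivalent to (3), which proves existence and uniqueness. By continuity, (3) also holds for the sets $\{\theta\ge u\}$.

The stated rule $\varphi^*$ is a mixture of indicators of such level sets, so its worst case is attained at $\tau=\theta$. For any feasible $\varphi$,

$$\min_\tau E[\varphi(\tau-u)]\le E[\varphi(\theta-u)]\le E[\varphi^*(\theta-u)]=\min_\tau E[\varphi^*(\tau-u)].\qquad∎$$

### A.3 Proof of Theorem 3

Write $\ell=\log n/n$ and $e=g-\theta$. We measure the error separately at each priority level:

$$\omega(u)=\sup_x\big(\tfrac32|e(x)|-\tfrac12|\theta(x)-u|\big)_+,\qquad \Omega(g)=\int_{\mathbb R}\omega(u)\,du.$$

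Let $v$ range over the functions $[0,1]\to[-1,1]$ of total variation at most 4, and put

$$S(g)=\big|(P_n-P)[\tfrac12(g^2-\theta^2)-Ye]\big|+\sup_v\big|(P_n-P)[W\Delta\{g\vee v(\tilde T)-\theta\vee v(\tilde T)\}]\big|.$$

**Lemma 6 (Stability of the queue).** *With probability at least $1-C/n$, for all $g:\mathcal X\to[-1,1]$,*

$$|(\hat R-R)(g)-(\hat R-R)(\theta)|\le S(g)+C\sqrt{\ell\,\Omega(g)}+C\ell.$$

*Proof.* **Interpolation.** Fix $t$. Let $f(B,s)=q(s)+G_B(s,t]$, let $\hat f$ be its estimate, and put $Z=\hat f-f$. We allow $s$ to be a left limit, with $(s-,t]=[s,t]$ and with $0-$ standing for all negative $s$. Then, for $\lambda\in[0,1]$, the càdlàg function $(f+\lambda Z)(B,\cdot)$ has a last minimizer $s_\lambda(B)\le t$.

If $B\subset B'$, then $(f+\lambda Z)(B',s)-(f+\lambda Z)(B,s)$ is nonincreasing in $s$, because $(1-\lambda)G+\lambda\hat G\ge0$. Hence

$$B\subset B'\ \Longrightarrow\ s_\lambda(B)\le s_\lambda(B').\tag{8}$$

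The minimum value is concave and Lipschitz in $\lambda$, with supergradient $Z(B,s_\lambda(B))$. Therefore

$$\hat Q(B,t)-\overline Q(B,t)=\int_0^1Z(B,s_\lambda(B))\,d\lambda.$$

Fix $\lambda$. Write $B_u=\{\theta>u\}$, $B'_u=\{g>u\}$, $s_u=s_\lambda(B_u)$ and $s'_u=s_\lambda(B'_u)$. The first term of $S$ covers the least-squares part of the loss. It remains to bound, uniformly in $t$ and $\lambda$,

$$\underbrace{\int_{-1}^1\{Z(B'_u,s'_u)-Z(B_u,s'_u)\}\,du}_{\mathrm I}+\underbrace{\int_{-1}^1\{Z(B_u,s'_u)-Z(B_u,s_u)\}\,du}_{\mathrm{II}}.$$

**Term I.** By (8), the intervals $(s'_u,t]$ grow with $u$. Let $v(c)=\inf\{u\in[-1,1]:c\in(s'_u,t]\}$, with $\inf\emptyset=1$. This function is nonincreasing on $[0,t]$ and equals 1 afterwards. By Fubini,

$$\mathrm I=\int\{g(x)\vee v(c)-\theta(x)\vee v(c)\}\,d(\hat G-G),$$

which is bounded by the second term of $S$.

**Term II.** Let $\kappa$ be the sum of $H$, $P_0(\tilde T\in\cdot)$ and a unit mass at 0. Quantile grids bracket all intervals $I$, and all sets $B_u\times I$, by $n^{O(1)}$ pairs of sets with probability gap at most $1/n$. Apply Bernstein's inequality to these sets and take a union bound. With probability at least $1-C/n$,

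$$|Z(B_u,s)-Z(B_u,s')|\le C\sqrt{\ell\,\kappa(s,s']}+C\ell\qquad\text{for all }u\text{ and all }s<s'\le t\le1.\tag{9}$$

The unit mass covers the case $s=0-$.

If $x\in B_u\triangle B'_u$, then $|\theta(x)-u|\le|e(x)|\le\omega(u)$, and the first inequality is strict when $x\in B'_u$. Thus

$$B_{u+\omega(u)}\subset B'_u\subset B_{u-\omega(u)}.$$

By (8), both $s_u$ and $s'_u$ lie between $s_{u+\omega(u)}$ and $s_{u-\omega(u)}$. They coincide if $\omega(u)=0$.

Let $\nu$ be the Stieltjes measure of the nondecreasing function $u\mapsto\kappa(s_u,t]$. Its mass is at most 3. By (9) and Cauchy–Schwarz,

$$|\mathrm{II}|\le C\ell+C\sqrt{\ell\,\Omega(g)}\,\Big(\iint_{\omega(u)>0}\frac{1\{|u-z|\le\omega(u)\}}{\omega(u)}\,du\,\nu(dz)\Big)^{1/2}.$$

The function $\omega$ is $\frac12$-Lipschitz. So $|u-z|\le\omega(u)$ implies $\frac23\omega(z)\le\omega(u)\le2\omega(z)$, and the integral over $u$ is at most 6. Integrating over $t$ and $\lambda$ proves the lemma. ∎

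**Lemma 7.** *Let $\bar\eta=\min(\eta,1)$ and $k=2+(p-\bar\eta)/\eta$. For $g,\theta\in\mathcal G$, we have $\Omega(g)\le C\|e\|^{2/k}$.*

*Proof.* For $e(x)\ne0$, take a cube $K_x\subset\mathcal X$ containing $x$, of side $h_x=c|e(x)|^{1/\eta}\le1$. Taylor expansion and the equivalence of norms on polynomials give

$$|e(x)|\le C\Big(h_x^{-p}\int_{K_x}e^2\Big)^{1/2}+Ch_x^\eta.$$

For small $c$, it follows that $\int_{K_x}e^2\gtrsim h_x^{2\eta+p}$.

If $\omega(u)>y$, then some $x$ has $|e(x)|>2y/3$ and $|u-\theta(x)|<3|e(x)|$. For large $C$, the interval $\theta(x)\pm Ch_x^{\bar\eta}$ contains both $u$ and $\theta(K_x)$. Vitali's lemma selects disjoint intervals of this kind whose fivefold dilations cover $\{\omega>y\}$. The corresponding cubes are then disjoint too. Their sides satisfy $h_i\gtrsim y^{1/\eta}$, so

$$|\{\omega>y\}|\lesssim\sum_ih_i^{\bar\eta}\lesssim y^{-k}\sum_ih_i^{2\eta+p}\lesssim y^{-k}\|e\|^2.$$

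Also $|\{\omega>0\}|\le14$ and $k\ge2$. Integrating the smaller of the two bounds over $y$ proves the claim. ∎

**Bounding $S$.** We use the following form of [22, Theorem 5.11]. Suppose a class of functions is bounded by 1, has $L_2$ norms at most $d\le1$, and has $L_2$ bracketing entropy $\mathsf H$. If $0<y\le d^2$ and

$$\sqrt n\,y\ge C\max\Big\{d,\int_{y/C}^d\mathsf H^{1/2}\Big\},$$

then $\sup_f|(P_n-P)f|<y$ except with probability $C\exp\{-ny^2/(Cd^2)\}$.

The functions in $S$ are bounded by $C|e(X)|$ and are pointwise Lipschitz in $(g,v)$. Hölder balls have entropy $O(y^{-p/\eta})$, and bounded monotone functions have bracketing entropy $O(1/y)$ [21, Theorems 2.7.1 and 2.7.5]. Hence $\mathsf H(y)\lesssim y^{-a}$ with $a=\max(p/\eta,1)$.

For $y=cd^2$, the entropy integral is $O\{(d^{1-a/2}+d^{2-a})\log(2/d)\}$. So the condition holds once

$$d^2\ge C(\log^2n/n)^{\min\{2/(2+a),\,1/a\}}.$$

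This exponent is at least $\rho$, because $\rho\le2/3$. Put $\varrho_n=(\log^2n/n)^\rho$. A union bound over dyadic $d$ gives, with probability at least $1-C/n$,

$$S(g)\le\tfrac18\|e\|^2+C\varrho_n\qquad\text{for all }g\in\mathcal G.$$

**Conclusion.** By Lemma 7 and Young's inequality,

$$C\sqrt{\ell\,\Omega(g)}\le\tfrac18\|e\|^2+C'\ell^{k/(2k-1)}.$$

For $\eta\ge1$, the exponent $k/(2k-1)$ is the third entry of (1). For $\eta<1$, it equals $(\eta+p)/(\eta+2p)\ge2\eta/(2\eta+p)$. In both cases it is at least $\rho$.

Since $\hat R(\hat\theta)\le\hat R(\theta)$, Lemma 6 and (4) give

$$\mathrm{Reg}(\hat\theta)\le\tfrac14\|\hat\theta-\theta\|^2+C\varrho_n\le\tfrac12\mathrm{Reg}(\hat\theta)+C\varrho_n$$

with probability at least $1-C/n$. The regret is bounded, so the theorem follows. ∎

### A.4 Proof of Theorem 4

In all constructions, $X$ is uniform and $\pi_a\equiv1/2$. We specify the control arm and a CATE $\tau$, and write $\mu_0(x)=E[T(0)\mid x]$. Treated patients never drop out, and $T(1)$ is Bernoulli with mean $\mu_1=\mu_0+\tau$. The measure $\Lambda H$ is the law of $T(0)$ plus mass $\Lambda-1$ at time 0. Thus $q(s)$ is exactly the mass of control dropouts alive at $s$.

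Call such a law *orderly* if, whenever a control dropout dies, no dropout with a smaller CATE remains alive. Formally, its completion is concentrated on a set containing no pair $(x_1,c_1,t_1)$, $(x_2,c_2,t_2)$ with $\tau(x_1)>\tau(x_2)$ and $c_2\le t_1<t_2$.

**Lemma 8.** *An orderly law has $\theta=\tau$.*

*Proof.* Fix $B=\{\tau>u\}$ and $t$. If nobody from $B$ dies by $t$, then $Q_\Pi(B,t)=G_B[0,t]\ge\overline Q(B,t)$.

Otherwise, let $s\le t$ be a death time of $B$. All dropouts alive at $s$ belong to $B$, so

$$q(s)+G_B(s,t]=Q_\Pi(B,t)+\Pi(x\in B,\ s<t'\le t).$$

Take the last such $s$, or a sequence increasing to their supremum if there is no last one. The final term tends to zero. Thus $Q_\Pi(B,t)=\overline Q(B,t)$ in both cases, and $\tau$ satisfies (3). ∎

With no dropout and $T(0)=1/2$, the problem is Bernoulli regression. This gives the lower bound $cn^{-2\eta/(2\eta+p)}$ [23].

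For each remaining term, we construct two priors indexed by $\sigma\in\{0,1\}$. All their laws share one $H$, the two mixtures have total variation distance $o(1)$, and targets from different priors are at least $d$ apart. Le Cam's method then gives risk at least $cd^2$.

**Moment matching.** Let $J=4\lceil\log n\rceil$. Under $\sigma$, draw $\vartheta$ uniformly from $\{(2j+\sigma)\pi/J:0\le j<J\}$, and set

$$\beta_i=\cos(\vartheta+2\pi i/J),\qquad i=1,\dots,J.$$

This vector has three properties.

- **(M1)** The multiset $\{\beta_i\}$ depends only on $\sigma$ and is symmetric about 0. For $\sigma=1$, all $|\beta_i|\ge\sin(\pi/J)$.
- **(M2)** Mixed moments of degree below $J$ do not depend on $\sigma$. Both grids integrate trigonometric polynomials of such degree exactly.
- **(M3)** The averages $\bar\beta_\sigma=J^{-1}\sum_i(\beta_i)_+$ are $\bar\beta_0=\cot(\pi/J)/J$ and $\bar\beta_1=\csc(\pi/J)/J$. Hence $\Gamma:=\bar\beta_1-\bar\beta_0\asymp J^{-2}$.

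#### The term $n^{-\eta/p}$

**Targets.** Let $N=J\lceil n^{1/p}\rceil$. View $\mathcal X$ as a torus, divided into cubes by the grid $(\frac14+\mathbb Z)^p/N$. Group the cubes into *packets* of $J$ translates by multiples of $1/J$ in $x_1$. There are at least $n$ packets. Give each packet an independent copy of $(\beta_i)$, with one coordinate per cube. This defines a function $\beta(x)$.

Take a smooth 1-periodic $\psi_0:\mathbb R\to[0,1]$ that vanishes near $\frac14$ and equals 1 outside $(\frac18,\frac38)+\mathbb Z$. Put

$$\psi(x)=\prod_k\psi_0(Nx_k),\qquad \bar\theta(x)=\lambda\cos(2\pi Jx_1),\qquad \theta^\pm=\bar\theta\pm\delta\psi,$$

where

$$\delta=cN^{-\eta},\qquad c_p=\tfrac12(\tfrac34)^{p-1},\qquad \lambda^2=c_p\Gamma\delta/(16\pi).$$

For large $n$, we have $\delta\le\lambda\le\Gamma/8$. At least one of $\psi_0(\pm Nx_1)$ equals 1, and $\bar\theta$ is even in $x_1$. Hence $P(\psi=1\mid\bar\theta)\ge c_p$.

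Under $\sigma=0$, let $\tau=0$. Under $\sigma=1$, let $\tau=\bar\theta+\delta\psi\,\mathrm{sign}\,\beta$. For small $c$ and large $n$, both lie in $\mathcal G$. The functions $\theta^\pm$ repeat across each packet, so averaging over packets shows that the second target has $\|\tau\|^2\ge\|\bar\theta\|^2=\lambda^2/2$.

**Control arm.** A control has an observed death at time $\frac12$ with probability $\frac12$. Otherwise the patient receives a *level* $v=\theta^-(x)$ or $v=\theta^+(x)$, each with probability $\frac14$, and drops out at time $n^{-2}(1-v)/2$. Higher levels thus drop out earlier.

A dropout at level $\theta^\pm(x)$ survives to time 1 with probability $f^\pm(x)$, and otherwise dies by time $n^{-2}$:

| Case | $f^-$ | $f^+$ |
|---|---|---|
| $\sigma=1,\ \beta>0$ | $1$ | $\beta/2-4\theta^+$ |
| $\sigma=1,\ \beta<0$ | $1+\beta/2-4\theta^-$ | $0$ |
| $\sigma=0$ | $1-(-\beta)_+/2$ | $\beta_+/2$ |

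By (M1), these are probabilities for large $n$. In every case $f^-+f^+=1+\beta/2-4\tau$, so

$$\mu_1=\tfrac12+\beta/8+O(n^{-2}).\tag{10}$$

The packet averages of $f^+$ and $f^-$ are nonrandom. They equal

$$\bar\beta_\sigma/2-2\sigma\theta^+\qquad\text{and}\qquad1-\bar\beta_\sigma/2-2\sigma\theta^-.\tag{11}$$

Under $\sigma=1$, let non-survivors die at dropout. A patient dying at level $v$ has $\tau\le v$. Anyone alive at that time is a survivor with level $v'\ge v$, and has $\tau\ge v'$. So the law is orderly. By (11), $H$ is nonrandom.

**Matching the registry.** Under $\sigma=0$, every law is orderly because $\tau$ is constant. We need only assign early death times that reproduce the same $H$. Since $E\bar\theta=0$, the total survivor masses under the two priors agree.

By quantile coupling, it suffices that non-survivors drop out stochastically earlier under $\sigma=0$ than under $\sigma=1$. By (11), this is the requirement that, for all $v$,

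$$\Gamma\,P(\theta^-\le v<\theta^+)\ \ge\ 4E[\theta^+1(\theta^+>v)+\theta^-1(\theta^->v)].\tag{12}$$

We check (12) using $|\theta^\pm|\le2\lambda$.

- For $|v|\le\lambda$, the density of $\bar\theta$ is at least $1/(\pi\lambda)$ on $(-\lambda,\lambda)$. The left side is therefore at least $\Gamma c_p\delta/(\pi\lambda)=16\lambda$, which bounds the right side.
- For $v>\lambda$, the left side is $\Gamma P(\theta^+>v)$ and the right side is at most $8\lambda P(\theta^+>v)$.
- For $v<-\lambda$, the left side is $\Gamma P(\theta^-\le v)$. Since $E[\theta^++\theta^-]=0$, the right side is at most $8\lambda P(\theta^-\le v)$.

So all laws share one $H$, and Lemma 8 gives $\theta=\tau$ for each of them.

**Indistinguishability.** The observed control law is the same throughout. Dropping the remainder in (10) costs $O(1/n)$ in total variation. Given covariates and treatments, the likelihood then factors over packets. Each factor is a polynomial in $(\beta_i)$ whose degree is at most the number of patients in the packet.

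By (M2), the two mixtures agree unless some packet holds at least $J$ patients. This event has probability at most $n/J!\to0$. The risk is therefore at least $c\lambda^2\gtrsim n^{-\eta/p}(\log n)^{-\eta-2}$.

#### The term $n^{-(2\eta+p-1)/(3\eta+2p-2)}$

**Targets.** We now redefine $\bar\theta$ and $\delta$. Take a smooth $\chi$ with $\chi(y)=y$ on $[0,\frac13]$ and $\chi(y)=y-\frac23$ on $[\frac23,1]$. Let $\bar\theta(x)=c_0\chi(x_1)$, with $c_0$ so small that $|\bar\theta|\le\frac14$ and its Hölder norm is at most $M/2$. Put

$$h=(nJ^6)^{-1/(3\eta+2p-2)},\quad \delta=ch^\eta,\quad w=5\delta/c_0,\quad K=\lceil1/(6w)\rceil,\quad \alpha=2J^3\delta.$$

Take a nonzero smooth $\phi_0:\mathbb R\to[0,1]$ supported in $(0,1)$, and let $\phi(x)=\phi_0(6x_1)\prod_{k\ge2}\phi_0(x_k/h)$.

Let $y_l=-\cos(\pi l/J)$ for $0\le l\le J$. For $1\le l\le J$, let $a_l=y_l-y_{l-1}$, so that $\sum_la_l=2$. Let $z_l$ be the vector of length $2lw+\frac23\,1(l\text{ even})$ in direction $x_1$. Define

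$$\Phi(x)=\sum_{l=1}^J(-1)^la_l\,\phi(x-z_l),\qquad \tau=\bar\theta-\sigma\delta\Phi.$$

For small $c$, both targets lie in $\mathcal G$. For large $n$, we have $2Jw\le\frac16$, so the odd and even terms have disjoint supports. Thus $\int|\Phi|=2\int\phi\gtrsim h^{p-1}$, while the support of $\Phi$ has volume at most $h^{p-1}$. By Cauchy–Schwarz, $\|\Phi\|^2\gtrsim h^{p-1}$.

**Dropouts.** For $0\le j<K$, let $\phi^{j}=\phi\,1(jw\le x_1<(j+1)w)$ and $m_j=\int\phi^{j}\le wh^{p-1}$. Draw independent copies $(\beta_{j,i})_i$ of the moment-matching vector.

A control with covariate $x$ joins *group* $l$ of *cohort* $(j,i)$ with probability $\alpha a_l\phi^{j}(x-z_l)/J$. Cohort members are exactly the dropouts. Their total probability is at most $2\alpha=o(1)$.

Divide time into $2J^2$ equal windows, and place cohort $(j,i)$ in the window indexed by $(j\bmod2J,\,i)$. Fix numbers $\varepsilon_j\in(0,n^{-2})$ that strictly decrease in $j$. If its window is $[t_0,t_1]$, the cohort has *early time* $t_0+\varepsilon_j$ and *late time* $t_1-\varepsilon_j$.

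The whole cohort drops out at its early time. Groups with $y_l\le\beta_{j,i}$ die then, and the others die at the late time. Since $\beta_{j,i}$ is one of the $y_l$, the early and late death masses are $\alpha m_j(1\pm\beta_{j,i})/J$.

This law is orderly. On group $l$ of cohort $(j,i)$, we have $\chi(x_1)\in[(j+2l)w,(j+2l+1)w)$. Within a window, the groups are therefore ordered lexicographically in $(j,l)$, with gaps in $\bar\theta$ of at least $c_0w=5\delta$. As $|\tau-\bar\theta|\le2\delta$, they have the same order in $\tau$. Whenever a group dies, only groups later in this order are alive. So $\theta=\tau$.

**Observed deaths.** Let $\bar p\ge\frac12$ be the probability of no dropout, and put $\zeta_j=2\alpha Km_j/\bar p\le4\alpha h^{p-1}$. Given no dropout, and independently of $X$, a control dies at the early or late time of cohort $(j,i)$ with probability

$$(1\mp\zeta_j\beta_{j,i})/(2JK).$$

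These perturbations cancel those of the dropouts, so $H$ is fixed. The mean observed death time is $\frac12+o(1)$. It does not depend on $\beta$, because $\sum_i\beta_{j,i}=0$ and the gap between early and late times does not depend on $i$.

**Treated arm.** Counting grid points gives

$$\#\{i:\beta_{j,i}\ge y_l\}=J-l+1(l\equiv\sigma\bmod2),\qquad1\le l\le J.$$

Each late death adds $1/(2J^2)+O(n^{-2})$ to survival. Hence $\mu_0$ equals a fixed function plus $\sigma\alpha\Phi/(2J^3)=\sigma\delta\Phi$, up to $O(n^{-2})$. So $\mu_1=\mu_0+\tau$ lies in $[0,1]$ and is a fixed function up to $O(n^{-2})$. The remainder again costs $O(1/n)$ in total variation.

**Indistinguishability.** Only the observed control deaths now carry information. Their index $j$ is uniform, whatever $\beta$ is. Condition on the counts $n_j$ of deaths with each index.

Relative to the uniform law on the $2J$ times with index $j$, their likelihood is a product of $n_j$ factors $1\mp\zeta_j\beta_{j,i}$. Expand this product. Different terms are orthogonal because the signs are uniform. By (M2), terms of degree below $J$ have equal prior means. The squared $L_2$ distance between the two averaged likelihoods is thus at most

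$$4\sum_{k\ge J}\binom{n_j}{k}\zeta_j^{2k}.$$

Now $E\binom{n_j}{k}\le(n/K)^k/k!$. For small $c$,

$$n\zeta_j^2/K\le CnJ^6\delta^3h^{2p-2}=Cc^3\le1.$$

So the expected squared distance is at most $8/J!$. Summing over the independent indices $j$, the total variation distance is at most $K\sqrt{8/J!}+O(1/n)\to0$.

The risk is therefore at least

$$c\,\delta^2h^{p-1}\gtrsim(nJ^6)^{-(2\eta+p-1)/(3\eta+2p-2)}.$$

This exponent is at most $2/3$, so the logarithmic loss is at most $(\log n)^4$. The largest of the three lower bounds proves the theorem. ∎

## References

[1] Y. Wang, D. Frauen, J. Schweisthal, M. Schröder, S. Feuerriegel. Assessing the robustness of heterogeneous treatment effects in survival analysis under informative censoring. arXiv:2510.13397, 2025.

[2] A. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions. *PNAS*, 1976.

[3] M. Oprescu et al. B-learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*, 2023.

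[4] R. D'Adamo. Orthogonal policy learning under ambiguity. arXiv:2111.10904, 2021.

[5] P. Cross, C. Manski. Regressions, short and long. *Econometrica*, 2002.

[6] F. Molinari, M. Peski. Generalization of a result on "Regressions, short and long". *Econometric Theory*, 2006.

[7] X. D'Haultfœuille, C. Gaillac, A. Maurel. Partially linear models under data combination. *Rev. Econ. Stud.*, 2025.

[8] J. Horowitz, C. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.

[9] M. Nutz, R. Wang. The directional optimal transport. *Ann. Appl. Probab.*, 2022.

[10] E. Kennedy, S. Balakrishnan, J. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 2024.

[11] S. Liu, M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

[12] E. Coffman, I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Oper. Res.*, 1980.

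[13] J. Shanthikumar, D. Yao. Multiclass queueing systems: polymatroidal structure and optimal scheduling control. *Oper. Res.*, 1992.

[14] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.

[15] N. Meinshausen, P. Bühlmann. Maximin effects in inhomogeneous large-scale data. *Ann. Statist.*, 2015.

[16] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[17] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

[18] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[19] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[20] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields*, 1993.

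[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[23] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
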